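# Signal Reconstruction without Phase from Eight Chirps per Basis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In prime dimension $p$, the discrete chirps form $p+1$ mutually unbiased bases. A fixed subfamily must contain at least $p^2-1$ of them if the magnitudes of its coefficients are to determine every vector. We show that for $p\ge 11$ one elementary ambiguity accounts for this quadratic size. Any eight vectors from each basis determine, up to a unimodular constant, every vector that is not a linear combination of two omitted vectors of a single basis, and we list all ambiguous pairs. It follows that at most $9p$ chirp magnitudes, read in two adaptive rounds, determine every vector. These are uniqueness results for exact data, and the proof is $p$-adic.

**Keywords:** Frames, phase retrieval, mutually unbiased bases, discrete chirps, erasures, Gauss sums

## 1. INTRODUCTION

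A detector that records intensities loses the phases of a signal's coefficients, and it may lose some coefficients altogether. The same situation arises in quantum state tomography when only a few outcome probabilities of each observable are recorded. In both cases one wants to know how much of a given frame is needed to identify a vector.

Balan, Bodmann, Casazza and Edidin [1, 2] give reconstruction formulas for several frames whose size is quadratic in the dimension. For their sparse frames, they observe that the first magnitudes tell us which others to read, so that linearly many suffice [1, Remark 4.3]. Their formula for the *discrete chirps* uses the whole frame, and they close by raising the issue of lost coefficients. This suggests a question. Which vectors are still determined if only a bounded number of magnitudes survives in each chirp basis?

Frames of linear size are known to work when one is free to choose them. In $\mathbb C^N$, the generic bound $4N-2$ of [3] was lowered to $4N-4$ in [7], and [6] gives explicit frames of that size. For chirps there is an obstruction. Gross, Krahmer and Kueng [10, Theorem 2] show that quadratically many random samples from a maximal set of mutually unbiased bases are needed to separate a particular pair of vectors. Kimmel and Liu [13] obtain approximate recovery from random samples of a 2-design for signals satisfying a non-spikiness condition.

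The closest algebraic result is due to Li [14], who settled a problem of Fiorentino and Weigert [8]: in prime dimension $p\ge5$, a nonzero vector has at most $2p-2$ vanishing chirp coefficients. This controls matrices of rank one. Reconstruction without phase compares the magnitudes of two vectors, and so depends on matrices of rank two [4, 11].

Our purpose is to classify, for primes $p\ge 11$, the matrices of rank at most two that have at least eight zero diagonal entries in every chirp basis. They are exactly the multiples of a difference of two projections onto vectors of one basis. As a result, *any* eight vectors from each basis determine every signal with at least three nonzero coefficients in each basis. No randomness is needed in choosing these $8(p+1)$ vectors.

Reduction at the prime $1-e^{2\pi i/p}$ is familiar from proofs of Chebotarëv's theorem [9, 15]. Li [14] combines it with the heat equation satisfied by chirp sums, and Jaming [12] uses Hermite functions for a continuous analogue of our problem. We use all three ideas. The additional ingredients are a classification of certain polynomials of rank two in characteristic $p$, and identities among their coefficients that let us return to characteristic zero.

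Section 2 recalls the frame and its symmetries. Section 3 sets up the reduction modulo $p$, and Section 4 treats polynomials of rank two. Section 5 proves the classification. Section 6 applies it to lost coefficients and adaptive measurements, and Section 7 concludes.

## 2. FRAME THEORY

Throughout, $p\ge 11$ is prime and $\omega=e^{2\pi i/p}$. The canonical basis $\{e_n\}$ of $\mathbb C^p$ is indexed by $\mathbb F_p$, and $Q_x=xx^*$.

**DEFINITION 2.1.** *The discrete chirps are the vectors*
$$\varphi_{a,b}=\frac1{\sqrt p}\sum_n\omega^{-an^2-bn}e_n,\qquad \varphi_{\infty,b}=e_b\qquad(a,b\in\mathbb F_p).$$
*For $a\in\mathbb F_p\cup\{\infty\}$ we write $\mathcal B_a=\{\varphi_{a,b}\}_b$ and $P_{a,b}=Q_{\varphi_{a,b}}$.*

Up to indexing, these are the mutually unbiased bases of [1, Proposition 2.3]. For a complex $p\times p$ matrix $A$, put
$$\Phi_A(a,b)=p\langle A\varphi_{a,b},\varphi_{a,b}\rangle,\qquad A_a=\frac1p\sum_b\Phi_A(a,b)P_{a,b}.$$
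For $a\in\mathbb F_p$ we have
$$\Phi_A(a,b)=\sum_{m,n}A_{mn}\,\omega^{a(m-n)(m+n)+b(m-n)}. \tag{1}$$
The standard reconstruction formula for a maximal set of mutually unbiased bases (see [2, 16]) is
$$A=\sum_{a\in\mathbb F_p\cup\{\infty\}}A_a-(\operatorname{tr}A)I. \tag{2}$$

Let $Z=\operatorname{diag}(\omega^{n^2})$ and $F=(\omega^{mn})$. Conjugation by either matrix permutes the projections $P_{a,b}$, taking bases to bases [14, Lemma 2.1]. The matrix $F$ interchanges the bases labeled $0$ and $\infty$. The matrix $Z$ fixes the basis labeled $\infty$, and
$$\Phi_{Z^tAZ^{-t}}(a,b)=\Phi_A(a+t,b)\qquad(a,t\in\mathbb F_p).$$
Thus these symmetries act transitively on the bases.

## 3. CHIRPS MODULO $p$

Fix an extension of the $p$-adic absolute value to $\mathbb C$. **In Sections 3–5, $|\cdot|$ denotes this absolute value.** Let $\mathcal O=\{z:|z|\le1\}$. Its residue field $\Bbbk$ is algebraically closed of characteristic $p$, and a bar denotes reduction to $\Bbbk$. The norm $\|h\|$ of a polynomial is the largest absolute value of its coefficients. Choose $\rho$ with $\rho^2=\omega-1$ and put $\lambda=\rho^{p-1}$. Then $|\rho|<1$ and $\lambda^2/p$ reduces to $-1$.

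For $m\in\mathbb F_p$, let $[m]$ be the solution of $z^p=z$ that reduces to $m$. We use $0^0=1$. These lifts are multiplicative, and $[m]+[n]-[m+n]\in p\mathcal O$. Every function on $\mathbb F_p$ is uniquely a polynomial of degree less than $p$ in $[m]$. Since the Vandermonde determinant is a unit, the norm of this polynomial is the largest absolute value of the function. The same holds in two variables.

In particular,
$$\omega^m=\sum_{j=0}^{p-1}\gamma_j\rho^{2j}[m]^j,\qquad \gamma_j\in\mathcal O,\quad\bar\gamma_j=1/j!. \tag{3}$$
For $1\le j\le p-2$, this is Stickelberger's congruence [5, Chapter 11]:
$$\sum_{m\ne0}[m]^{-j}\omega^m\equiv-(\omega-1)^j/j!\pmod{(\omega-1)^{j+1}}.$$
The remaining coefficients are given by $\gamma_0=1$ and $\gamma_{p-1}\lambda^2=-p/(p-1)$.

**DEFINITION 3.1.** *For a matrix $A$, let*
$$\mu_{kl}(A)=\rho^{k+l}\sum_{m,n}A_{mn}[m]^k(-[n])^l,\qquad K_A(u,v)=\sum_{0\le k,l<p}\mu_{kl}(A)\frac{u^kv^l}{k!\,l!},$$
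*and put $\|A\|=\|K_A\|$.*

The *rank* of a polynomial in $u,v$ is the rank of its coefficient matrix. Thus $K_A$ has the same rank as $A$. Since $[m]^p=[m]$,
$$|\mu_{kl}(A)|\le|\lambda|\,\|A\|\qquad\text{if }\max(k,l)\ge p. \tag{4}$$

We also use the coordinates
$$u=s+d,\qquad v=s-d.$$
For a polynomial or power series $K$, the symbol $K_{ij}$ always denotes its coefficient of $s^id^j$. The *band* is the set of pairs $(i,j)$ with $0\le i,j<p$ and $0\le i-j\le7$.

We identify the polynomials over $\Bbbk$ of degree less than $p$ in each of $u,v$ with
$$V=\Bbbk[u,v]/(u^p,v^p)=\Bbbk[s,d]/(s^p,d^p).$$
On $V$ we have the one-parameter group of rank-preserving maps
$$H_t=\exp(t\partial_u^2)\exp(-t\partial_v^2)=\sum_{j<p}\frac{t^j}{j!}(\partial_s\partial_d)^j\qquad(t\in\Bbbk).$$
Both exponentials terminate at order $(p-1)/2$.

**LEMMA 3.2.** *Conjugation by $Z^t$ or $F$ preserves $\|\cdot\|$. On the reductions $\bar K_A$ with $\|A\|\le1$, the first acts as $H_t$. The second sends $u^kv^l$ to a nonzero multiple of $u^{p-1-k}v^{p-1-l}$.*

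*Proof.* For a vector $f$, put $\mu_k(f)=\rho^k\sum_n f_n[n]^k$. By (3),
$$\mu_k(Z^tf)=\sum_j\gamma_j[t]^j\mu_{k+2j}(f).$$
Apply this to the two indices of $A$, with $t$ and $-t$, and use (4). The reduction is $H_t$ and the norm does not increase. Applying the inverse conjugation gives equality of norms.

Next suppose that $f_m=h(\rho[m])$, where $h(z)=\sum_{j<p}h_jz^j$. The sum $\sum_m[m]^e$ equals $p$ for $e=0$, equals $p-1$ for positive multiples of $p-1$, and vanishes otherwise. Hence
$$|\lambda^{-1}\mu_k(f)+h_{p-1-k}|\le|\lambda|\,\|h\|\qquad(0\le k<p). \tag{5}$$
For any vector $g$, the vector $Fg$ has this form with $h_j=\gamma_j\mu_j(g)$. So $F/\lambda$ preserves $\max_{k<p}|\mu_k|$ and reverses the order of the reduced moments, up to nonzero factors. The matrix $(\omega^{-mn})/\lambda$ does the same. The claim follows because $F^{-1}=p^{-1}(\omega^{-mn})$ and $\lambda^2/p$ is a unit. □

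We measure the data in the individual bases by
$$\delta_a=|\lambda|\,\|A_a\|,\qquad \delta=\max_{a\in\mathbb F_p}\delta_a.$$
The symmetries permute the numbers $\delta_a$. Note that $\delta$ omits $a=\infty$. We also put
$$M_{ij}=M_{ij}(A)=\rho^{i+j}\sum_{m,n}A_{mn}[m-n]^i[m+n]^j.$$

**LEMMA 3.3.** *The following hold.*

(a) $|\lambda|\,\|A\|\le\max(\delta,\delta_\infty)$ *and* $|\lambda|\,\|A-A_\infty\|\le\delta$.

(b) $\delta_0=\max_{r<p}|M_{r0}|$ *and* $\delta\le\max_{i,j}|M_{ij}|$.

(c) *If $\Phi_A(a,\cdot)$ has at least eight zeros for each $a\in\mathbb F_p$, then $|M_{ij}|\le|\rho|\delta$ on the band.*

*Proof.* By (1) and (3), for $a\in\mathbb F_p$ we have $\Phi_A(a,b)=h_a(\rho[b])$, where
$$h_a(z)=\sum_{r,j<p}\gamma_r\gamma_jM_{r+j,j}[a]^jz^r. \tag{6}$$
Conjugation by $FZ^a$ turns $A_a$ into the diagonal matrix with entries $h_a(\rho[b])/p$. Since $\mu_{kl}(\operatorname{diag}f)=(-1)^l\mu_{k+l}(f)$, equation (5) gives $\delta_a=\|h_a\|$. This proves (b). The same computation gives $\|I\|=|\lambda|$ and $|\operatorname{tr}A|=|\operatorname{tr}A_a|\le\|A_a\|$. Now (a) follows from (2).

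In (c), the polynomial $h_a$ is a product of eight factors $z-\rho[b]$ and a polynomial of norm $\delta_a$. Its coefficients of $1,z,\dots,z^7$ therefore have absolute value at most $|\rho|\delta$. Interpolating in $a$ in (6) proves the claim. □

The next lemma compares the data with the coefficients of $K_A$. We will need the first error term as well as the reduction.

**LEMMA 3.4.** (a) *We have $|M_{ij}|\le\|A\|$ for all $i,j\ge0$. If $\|A\|\le1$ and $i,j<p$, then $M_{ij}/(i!j!)$ reduces to $(\bar K_A)_{ij}$.*

(b) *For $i+j<p$, put $\varepsilon_{ij}(A)=M_{ij}/(i!j!)-(K_A)_{ij}$. There are linear forms $\ell_{ij}$ over $\mathcal O$, independent of $A$, such that*
$$|\varepsilon_{ij}(A)-\lambda\ell_{ij}(K_A)|\le|p|\,\|A\|.$$
*The form $\ell_{ij}$ involves only coefficients of total degree $i+j+p-1$, and $\ell_{00}=0$. If $i\ge j$, then $\varepsilon_{ij}(A)=\varepsilon_{ij}(A-A_\infty)$.*

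*Proof.* Let $D=i+j$ and
$$M^*_{ij}=\rho^D\sum_{m,n}A_{mn}([m]-[n])^i([m]+[n])^j.$$
This is an integer combination of the $\mu_{kl}$, so $|M^*_{ij}|\le\|A\|$. Moreover, $M^*_{ij}/(i!j!)$ is the coefficient of $s^id^j$ in the untruncated series $\sum_{k,l\ge0}\mu_{kl}u^kv^l/(k!l!)$. It equals $(K_A)_{ij}$ when $D<p$.

Suppose $i,j<p$, and consider a term of degree $D$ with $\max(k,l)\ge p$. The coefficient of $s^id^j$ in $u^kv^l$ is divisible by $p$, while $p$ divides $k!l!$ exactly once. By (4), this term contributes at most $|\lambda|\,\|A\|$ in absolute value.

We have $M_{00}=M_{00}^*$. For $D\ge1$,
$$M_{ij}-M^*_{ij}=p\rho^D\sum_{m,n}A_{mn}w(m,n),$$
where $w$ takes values in $\mathcal O$ and $w(cm,cn)=[c]^Dw(m,n)$. Interpolating $w$ gives
$$M_{ij}-M^*_{ij}=\sum_{\substack{0\le k,l<p\\ k+l\equiv D\ (\mathrm{mod}\ p-1)}}p\rho^{D-k-l}w_{kl}\,\mu_{kl},\qquad w_{kl}\in\mathcal O.$$
Here $k+l\le D+p-1$. When equality holds, the factor $p\rho^{D-k-l}=p/\lambda$ is a unit times $\lambda$. Otherwise it lies in $p\mathcal O$. This proves (a) and the estimate in (b).

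Finally, $\varepsilon_{00}=0$, and for $i\ge1$ neither $M_{ij}$ nor $M^*_{ij}$ involves the diagonal of $A$. □

## 4. POLYNOMIALS OF RANK TWO

Call a polynomial *band-free* if its coefficients vanish on the band. In $V$, define
$$G_\infty=u-v,\qquad G_0=(uv)^{p-2}(u+v),\qquad G_\tau=H_{-\tau}G_0\quad(\tau\in\Bbbk).$$
By homogeneity, for $\xi\in\Bbbk^\times$,
$$G_1(\xi u,\xi v)=\xi^{2p-3}G_{\xi^{-2}}(u,v). \tag{7}$$

**PROPOSITION 4.1.** *A nonzero band-free $G\in V$ of rank at most two is a multiple of $G_\tau$ for some $\tau\in\Bbbk\cup\{\infty\}$. If $\tau\ne0$, its lowest homogeneous component is a nonzero multiple of $u-v$.*

*Proof.* For $r<p$, the coefficient of $z^r$ in $(H_tG)(z,z)$ is
$$\sum_{j<p-r}\frac{(r+j)!}{r!}G_{r+j,j}\,t^j.$$
Thus $G$ is band-free exactly when $(H_tG)(z,z)\equiv0\pmod{z^8}$ for all $t\in\Bbbk$. In particular, $H_t$ preserves this property.

The highest and lowest homogeneous components of $G$ are band-free. Each has at most two monomials in $u,v$, since three would give a nonsingular triangular $3\times3$ submatrix. We first determine these components.

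Work modulo $z^8$, where all denominators below are invertible because $p\ge11$. Let
$$C_\alpha=1+\tfrac{\alpha}{2}z^2+\cdots,\qquad S_\alpha=z+\tfrac{\alpha}{6}z^3+\cdots$$
be the even and odd solutions of $w''=(\alpha+z^2/4)w$. By Hermite's equation, the functions
$$e^{-z^2/4}\exp(-\partial_z^2/2)z^k\qquad\text{and}\qquad e^{z^2/4}\exp(\partial_z^2/2)z^l$$
solve this equation with parameters $\alpha=-k-\frac12$ and $\beta=l+\frac12$, respectively. For $k<p$, the lowest coefficient of the first is $\pm k!/(2^{\lfloor k/2\rfloor}\lfloor k/2\rfloor!)\ne0$, and similarly for the second.

Hence $(H_{-1/2}u^kv^l)(z,z)$ is a nonzero multiple of $C_\alpha C_\beta$, $C_\alpha S_\beta$, $S_\alpha C_\beta$ or $S_\alpha S_\beta$, according to the parities of $k,l$. It vanishes to order at most two, so a single monomial is never band-free.

Suppose that a combination of two distinct monomials $u^kv^l$ and $u^{k'}v^{l'}$ of equal degree is band-free. The corresponding products are proportional, and
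$$e:=\alpha-\alpha'=\beta-\beta'=k'-k\ne0\quad\text{in }\Bbbk.$$
If $k$ and $k'$ have equal parity, comparing the first two terms gives $(c_1+c_2)e=0$ with $c_1,c_2\in\{\frac12,\frac16\}$, which is impossible. So the parities differ. The orders of vanishing must agree, and after interchanging the monomials if necessary we have
$$C_\alpha S_\beta\equiv S_{\alpha'}C_{\beta'}\pmod{z^8}.$$
The differential equation gives
$$\frac{C_\alpha'}{C_\alpha}=\alpha z+\tfrac13(\tfrac14-\alpha^2)z^3-\tfrac2{15}\alpha(\tfrac14-\alpha^2)z^5+\cdots,$$
$$\frac{S_\beta'}{S_\beta}=\frac1z+\tfrac\beta3z+\tfrac15(\tfrac14-\tfrac{\beta^2}9)z^3-\tfrac2{105}\beta(\tfrac14-\tfrac{\beta^2}9)z^5+\cdots.$$

Compare the logarithmic derivatives of the two products. The coefficient of $z$ gives $3\alpha+\beta=3\beta'+\alpha'$, so $\beta=\alpha+2e$. The coefficient of $z^3$ then gives $12e(2\alpha+e)=0$. Thus $\alpha\ne0$ and $(\beta,\alpha',\beta')=(-3\alpha,3\alpha,-\alpha)$. The coefficient of $z^5$ now gives $8\alpha(\frac14-\alpha^2)=0$.

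If $\alpha=-\frac12$, the monomials are $v,u$, and the band condition at $(1,0)$ selects $G_\infty$. If $\alpha=\frac12$, the combination is $(s^2-d^2)^{p-2}(c_1s+c_2d)$. The band condition at $(p-1,p-2)$ forces $c_2=0$, which selects $G_0$.

If the highest component of $G$ is a multiple of $G_\infty$, we are done, because $G_{00}=0$. Otherwise it is $cG_0$. The coefficient of $u$ in $H_tG$ is then a polynomial in $t$ of degree exactly $p-2$. Choose a root $\tau$. The lowest component of $H_\tau G$ cannot be a multiple of $u-v$, so it has degree $2p-3$. Therefore $H_\tau G=cG_0$.

The last assertion follows because, for finite $\tau$, the coefficient of $u$ in $G_\tau$ is a nonzero constant times $\tau^{p-2}$. □

Call $u^kv^l$ a *border monomial* if $\min(k,l)\le1$.

**LEMMA 4.2.** *Let $W$ be a combination of border monomials of degree $D$, where $3\le D<p$, over a commutative ring in which $(p-1)!$ is invertible. If $W_{D-j,j}=0$ for four consecutive $j\in\{0,\dots,D\}$, then $W=0$. The same holds for $W\in V$ and $D=p$, provided the four indices lie in $\{1,\dots,p-1\}$.*

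*Proof.* Write $W=c_1u^D+c_2u^{D-1}v+c_3uv^{D-1}+c_4v^D$. For $D<p$,
$$W_{D-j,j}=\binom Dj\Big(c_1+(-1)^jc_4+\big(1-\tfrac{2j}D\big)\big(c_2+(-1)^jc_3\big)\Big).$$
The two even indices give $c_1+c_4=c_2+c_3=0$, and the two odd indices give $c_1-c_4=c_2-c_3=0$. In the last case, $c_1=c_4=0$ and $W_{p-j,j}=2((-1)^jc_2+c_3)$. □

We next show that, for rank two, the band controls the coefficients $K_{r0}$. Write $K=\sum\kappa_{kl}u^kv^l$ and $\Delta(K)=\kappa_{00}\kappa_{11}-\kappa_{01}\kappa_{10}$. If the $3\times3$ minors vanish and $\Delta$ is invertible, then
$$\kappa_{kl}=\begin{pmatrix}\kappa_{k0}&\kappa_{k1}\end{pmatrix}\begin{pmatrix}\kappa_{00}&\kappa_{01}\\ \kappa_{10}&\kappa_{11}\end{pmatrix}^{-1}\begin{pmatrix}\kappa_{0l}\\ \kappa_{1l}\end{pmatrix}\qquad(k,l\ge2). \tag{8}$$
The right side involves only border coefficients of degree less than $k+l$.

Let $\mathcal R$ be the ring obtained from $\mathbb Z[1/(p-1)!]$ by adjoining the border coefficients of degree less than $p$ as indeterminates and inverting $\Delta$. From now on, $\sum'$ denotes summation over the pairs in the band with $i+j<p$.

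**PROPOSITION 4.3.** *For $0\le r<p$ there are $c_r^{ij}\in\mathcal R$ such that*
$$K_{r0}=\sum\nolimits' c_r^{ij}(K)K_{ij} \tag{9}$$
*for every $K\in\mathcal O[u,v]$ of rank two with $|\Delta(K)|=1$. They can be chosen to satisfy the identity*
$$c_r^{ij}\big(\sigma K(\xi u,\xi v)\big)=\xi^{r-i-j}c_r^{ij}(K) \tag{10}$$
*for invertible $\sigma,\xi$.*

*Proof.* We first construct a six-parameter family of series over $\mathbb Q$. Let $q(z)=q_0+q_1z+q_2z^2$. Let $w_0,w_1$ be the power series solutions of $w''=qw$ with initial data $(1,0)$ and $(0,1)$. Put
$$\Gamma(u,v)=w_1(u)w_0(v)-w_0(u)w_1(v),\qquad T=c\,e^{(\eta_0+\eta_1s)d}\,\Gamma.$$
Since $2d=u-v$ and $4sd=u^2-v^2$, the exponential is a function of $u$ times a function of $v$. So $T$ has rank at most two.

Iterate the integral equation
$$\Gamma(u,v)=u-v+\int_v^u(u-z)q(z)\Gamma(z,v)\,dz,$$
and substitute $z=s+d\theta$ in each integral. The term with $m$ integrations is $d^{2m+1}$ times a polynomial of degree at most $2m$ in $s$. Consequently,
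$$T_{ij}=0\qquad\text{whenever }i\ge j. \tag{11}$$
The first terms are
$$T=2cd+2c(\eta_0+\eta_1s)d^2+c\big((\eta_0+\eta_1s)^2+\tfrac43q(s)\big)d^3+O(d^4). \tag{12}$$
By the recursion for $w_0,w_1$, the coefficients of $T$ of degree less than $p$ are polynomials in the six parameters over $\mathbb Z[1/(p-1)!]$. We may therefore specialize them in any algebra over this ring.

Now let $\mathcal K$ be the polynomial of total degree less than $p$ over $\mathcal R$ whose border coefficients are the indeterminates and whose other coefficients are given by (8). Let $J$ be the ideal generated by its band coefficients, and work over $\mathcal R/J$. There $\kappa_{00}=0$ and $\kappa_{01}=-\kappa_{10}$. Hence $\Delta=\kappa_{10}^2$, and $c=\kappa_{10}$ is a unit. By (12), we can choose the other five parameters so that $T_{ij}=\mathcal K_{ij}$ for all $i<j\le3$. By (11), the two also agree on the band in degrees less than $p$.

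We claim that they agree in every degree $D<p$. For $D\le3$, all coefficients have been matched. For $D\ge4$, induction and (8) show that the difference in degree $D$ contains only border monomials. Its coefficient of $s^{D-j}d^j$ vanishes for $0\le j\le3$ if $D\le7$, and for $\lfloor D/2\rfloor-3\le j\le\lfloor D/2\rfloor$ if $D\ge8$. Lemma 4.2 proves the claim.

By (11), it follows that $\mathcal K_{r0}\in J$. Specializing to $K$ gives (9). Finally, give $\kappa_{kl}$ the bidegree $(1,k+l)$. Then $\mathcal K_{ij}$ is homogeneous of bidegree $(1,i+j)$, so we may replace $c_r^{ij}$ by its component of bidegree $(0,r-i-j)$. This gives (10). □

## 5. MATRICES WITH EIGHT ZEROS IN EACH BASIS

We can now prove the main result. The matrix in it need not be self-adjoint.

**THEOREM 5.1.** *Let $p\ge11$ be prime, and let $A$ be a complex $p\times p$ matrix of rank at most two. Suppose that each of the $p+1$ chirp bases contains at least eight vectors $\varphi$ with $\langle A\varphi,\varphi\rangle=0$. Then*
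$$A=c\,(P_{a,b}-P_{a,b'})$$
*for some $c\in\mathbb C$, some $a\in\mathbb F_p\cup\{\infty\}$ and some $b\ne b'$. Conversely, each such matrix satisfies the hypotheses.*

*Proof.* The converse follows from mutual unbiasedness and $p-2\ge8$. For the direct statement, assume $A\ne0$, normalize so that $\|A\|=1$, and write $K=K_A$. The symmetries of Section 2 preserve both the hypotheses and the normalization.

**Step 1: The reduction.** Lemmas 3.3 and 3.4(a) show that $\delta\le1$ and that $\bar K$ is band-free. By Proposition 4.1, $\bar K$ is a nonzero multiple of some $G_\tau$. We say that $A$ has *type* $\tau$.

If $\tau\ne0$, the last assertion of that proposition gives $|\Delta(K)|=1$. Equation (9) then reads
$$\frac{M_{r0}}{r!}=\varepsilon_{r0}+\sum\nolimits' c_r^{ij}(K)\Big(\frac{M_{ij}}{i!j!}-\varepsilon_{ij}\Big),\qquad c_r^{ij}(K)\in\mathcal O. \tag{13}$$
Define
$$L_r(K)=\ell_{r0}(K)-\sum\nolimits' c_r^{ij}(K)\ell_{ij}(K).$$
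Lemmas 3.3(c) and 3.4(b) turn (13) into
$$\Big|\frac{M_{r0}}{r!}-\lambda L_r(K)\Big|\le\max(|\rho|\delta,|p|). \tag{14}$$
The reduction of $L_r(K)$ depends only on $\bar K$, and we denote it by $\bar L_r(\bar K)$. By (10) and the degrees of the forms $\ell_{ij}$,
$$\bar L_r\big(\sigma G(\xi u,\xi v)\big)=\sigma\xi^{r+p-1}\bar L_r(G). \tag{15}$$

**Step 2: The error term vanishes.** We claim that $\bar L_r(G_\tau)=0$ for all $\tau\ne0$. For $\tau=\infty$ this is immediate, since the forms $\ell_{ij}$ involve only degrees at least $p$.

For finite $\tau$ we apply (14) to a known solution. The polynomial of $P_{\infty,0}-P_{\infty,1}$ is $-\rho(u-v)$ modulo $\rho^2$, so this matrix has type $\infty$ after normalization. By Lemma 3.2, the normalized matrices $P_{0,0}-P_{0,1}$ and $P_{1,0}-P_{1,1}$ have types $0$ and $1$.

Call the last normalized matrix $E$. Then $E_1=E$, and $E_a=0$ for $a\ne1$. Thus for $E$ we have $\delta=|\lambda|$ and $M_{r0}=0$. Equation (14) gives $|L_r(K_E)|<1$, so $\bar L_r(G_1)=0$. Equations (7) and (15) extend this to every $\tau\in\Bbbk^\times$.

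**Step 3: Locating the basis.** Apply a symmetry so that $\delta_0$ is the largest of all $p+1$ numbers $\delta_a$. By Lemma 3.3(a), $\delta_0=\delta\ge|\lambda|$. If the type were nonzero, Step 2 and (14) would give $|M_{r0}|<\delta_0$ for all $r<p$. This contradicts Lemma 3.3(b), so the type is $0$.

After conjugating by $F$ and rescaling by a unit, we may therefore assume
$$\bar K=u-v.$$
All quantities now refer to this new matrix. It suffices to prove that $\delta=0$. Indeed, then $A_a=0$ for $a\in\mathbb F_p$ and $\operatorname{tr}A=0$. By (2), $A$ is diagonal, and a traceless diagonal matrix of rank at most two has the required form.

**Step 4: The other bases carry no data.** Suppose $\delta>0$. Since $H_t(u-v)=u-v$, we may conjugate by a power of $Z$ and assume $\delta_0=\delta$. We will show that
$$|\varepsilon_{ij}(A)|<\delta\qquad(i\ge j,\ i+j<p). \tag{16}$$
Together with (13) and Lemma 3.3(c), this gives $|M_{r0}|<\delta_0$ for all $r<p$, which is again a contradiction.

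Let $A'=A-A_\infty$. For the indices in (16), Lemmas 3.4(b) and 3.3(a) give
$$|\varepsilon_{ij}(A)|=|\varepsilon_{ij}(A')|\le|\lambda|\,\|A'\|\le\delta.$$
We may thus assume $\|A'\|=\delta/|\lambda|$. Write $A'=\nu B$ with $\|B\|=1$, and put $G=\bar K_B$. By Lemma 3.4(b), inequality (16) follows if $G$ has no terms of degree at least $p$.

For $(i,j)\ne(0,0)$ in the band, $M_{ij}(B)=M_{ij}(A)/\nu$ has absolute value at most $|\rho\lambda|$. Hence
$$G_{ij}=0\qquad\text{on the band, except possibly at }(0,0). \tag{17}$$

Let $\Theta=\operatorname{diag}(\rho[n])$ and consider
$$Y=\Theta B-B\Theta=\nu^{-1}(\Theta A-A\Theta).$$
The first expression gives $\mu_{kl}(Y)=\mu_{k+1,l}(B)+\mu_{k,l+1}(B)$. By (4), $\|Y\|\le1$ and $\bar K_Y=\partial_sG$.

Let $U\subset\mathbb C[u]$ and $U'\subset\mathbb C[v]$ be the two-dimensional column and row spaces of $K$. The second expression for $Y$ shows that $K_Y$ is a sum of products $f(u)g(v)$ with $f\in U$ or $g\in U'$. Since $\bar K=u-v$, the space $U$ has a basis $f_0,f_1\in\mathcal O[u]$ with $\bar f_i=u^i$ and $f_i\equiv u^i\pmod{u^2}$. The map
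$$\Pi f=f-f(0)f_0-f'(0)f_1$$
annihilates $U$, preserves $\mathcal O[u]$, and reduces to deletion of the constant and linear terms. Define $\Pi'$ in the same way for $U'$. Reducing the equation $(\Pi\otimes\Pi')K_Y=0$ shows that $\partial_sG$ contains only border monomials.

Let $G^{(D)}$ be the component of $G$ of degree $D\ge p$, and put $W=\partial_sG^{(D)}$. Border monomials in $V$ have degree at most $p$, so $W=0$ if $D\ge p+2$. If $D=p$ or $p+1$, then (17) gives $W_{D-1-j,j}=0$ for
$$\lfloor D/2\rfloor-3\le j\le\lfloor D/2\rfloor.$$
These indices are at least $2$ because $p\ge11$. Lemma 4.2 again gives $W=0$.

Finally, $\partial_s$ is injective on the part of $V$ of degree $D\ge p$, since each monomial $s^id^j$ there has $1\le i\le p-1$. Thus $G^{(D)}=0$. This proves (16) and the theorem. □

## 6. RECONSTRUCTION FROM FEW CHIRPS

In this section, absolute values and bars have their usual complex meaning. We say that a family $\mathcal S$ *determines* $x$ if every $y$ with $|\langle y,\varphi\rangle|=|\langle x,\varphi\rangle|$ for all $\varphi\in\mathcal S$ is a unimodular multiple of $x$.

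**THEOREM 6.1.** *Let $p\ge11$ be prime, and let $\mathcal S$ be a family of discrete chirps containing at least eight vectors from each of the $p+1$ bases. Suppose $y$ is not a unimodular multiple of $x$. Then $x$ and $y$ have the same magnitudes on $\mathcal S$ if and only if*
$$x=\alpha\varphi+\beta\varphi',\qquad y=\zeta(\bar\beta\varphi+\bar\alpha\varphi'),\qquad|\alpha|\ne|\beta|,\quad|\zeta|=1,$$
*where $\varphi,\varphi'$ are distinct vectors of one basis and neither belongs to $\mathcal S$.*

*In particular, $\mathcal S$ determines every vector with at least three nonzero coefficients in each basis.*

*Proof.* For the displayed pair, $Q_x-Q_y=(|\alpha|^2-|\beta|^2)(Q_\varphi-Q_{\varphi'})$. The magnitudes therefore agree at every chirp other than $\varphi,\varphi'$.

Conversely, Theorem 5.1 gives $Q_x-Q_y=c(Q_\varphi-Q_{\varphi'})$ with $c\ne0$ and $\varphi,\varphi'$ in one basis. The magnitudes differ at these two vectors, so neither is in $\mathcal S$. Comparing ranges, we can write $x=\alpha\varphi+\beta\varphi'$ and $y=\alpha'\varphi+\beta'\varphi'$. The off-diagonal entry and the trace give
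$$\alpha\bar\beta=\alpha'\bar\beta',\qquad|\alpha|^2+|\beta|^2=|\alpha'|^2+|\beta'|^2.$$
The two pairs of squared magnitudes thus have the same sum and product. Since $c\ne0$, we must have $|\alpha'|=|\beta|\ne|\alpha|=|\beta'|$. Hence $Q_y=Q_{\bar\beta\varphi+\bar\alpha\varphi'}$. □

The displayed pairs are ambiguous for any subfamily that omits two vectors of one basis. So for $p\ge11$, a fixed subfamily determines all vectors exactly when it omits at most one vector from each basis. This requires $p^2-1$ measurements. As with the sparse frames of [1], using the early answers reduces the number to a linear one.

**COROLLARY 6.2.** *Let $p\ge11$ be prime. Read the magnitudes of any eight coefficients of $x$ in each chirp basis. If exactly one basis returns eight zeros, read the remaining magnitudes in that basis. These at most $9p$ measurements determine $x$, for every $x\in\mathbb C^p$.*

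*Proof.* At most $8(p+1)+(p-8)=9p$ magnitudes are read. If they do not determine $x$, then by Theorem 6.1, $x$ is a nonzero combination of two unread vectors of some basis $\mathcal B_a$. This basis returned eight zeros in the first round.

Every other basis contains at most one vector orthogonal to $x$. To see this, use a symmetry to assume $a=\infty$, and note that $\alpha\omega^{a'm^2+bm}+\beta\omega^{a'n^2+bn}$ vanishes for at most one $b$ when $m\ne n$ and $(\alpha,\beta)\ne(0,0)$. Thus all of $\mathcal B_a$ was read, a contradiction. □

**REMARK 6.3.** Suppose $M$ chirps are drawn independently and uniformly. The probability that some basis contributes fewer than eight distinct vectors is at most
$$(p+1)\binom p7\exp\Big(-\frac{M(p-7)}{p(p+1)}\Big).$$
For $M\ge9p\log p$, this tends to zero as $p\to\infty$. With probability tending to one, the only ambiguities are then those of Theorem 6.1. For these frames, the quadratic obstruction in [10] is therefore confined to signals with at most two nonzero coefficients in some chirp basis.

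**REMARK 6.4.** The total $8(p+1)$ is optimal up to a factor $2+o(1)$. Heinosaari, Mazzarella and Wolf [11] show that a positive operator valued measure distinguishing all pure states in $\mathbb C^n$ has at least $4n-3-2\log_2n$ outcomes. Passing to an equivalent Parseval frame gives the same bound for frames that determine every vector.

Choose a subspace of dimension $p-2$ that meets each plane spanned by two vectors of one chirp basis only at zero. Any family with the property in the last sentence of Theorem 6.1 projects to a frame that determines every vector of this subspace. It therefore has at least $4p-11-2\log_2p$ elements. In particular, eight cannot be replaced by three for large $p$.

## 7. CONCLUSION

In prime dimension $p\ge11$, we have found all ambiguities that can occur when at least eight magnitudes survive in each chirp basis. Each exchanges the magnitudes of two unread coefficients of a vector supported on those two basis elements. One further round of measurements removes them.

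The proof establishes uniqueness from exact data. It gives neither a stability bound in the Euclidean norm nor a fast reconstruction algorithm. It also leaves open whether eight can be lowered to a number between four and seven, and whether a similar classification holds for matrices of higher rank.
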